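# Limits to Uniformity in the Central Limit Theorem for Recursive Predictive Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $(X_n)$ have predictive distributions $a_0=\nu$ and $a_n=(1-\gamma_n)a_{n-1}+\gamma_n\delta_{X_n}$, where $\nu$ is non-atomic and the $\gamma_n\in(0,1)$ are constants, and let $\mu$ be the limit of $a_n$. Berti, Pratelli and Rigo gave conditions on $(\gamma_n)$ for a finite-dimensional central limit theorem (CLT) for $d_n(a_n-\mu)$, and asked for a uniform version. Under their conditions, we prove a dichotomy, decided by an integral test on $(\gamma_n)$. Either the CLT holds in the total variation norm, or no estimator of $\mu$ attains the rate $1/d_n$ in that norm. We find the optimal rate when $\gamma_n\sim cn^{-b}$ with $b>1/2$. For $\gamma_n=c/(n+c)$, it has a transition at $c=1/2$. When $(\gamma_n)$ is regularly varying with index below $-1/2$, a series test decides whether the CLT is uniform on every countable, uniformly bounded $\nu$-Donsker class. For $\gamma_n=1/(n\log^\beta n)$ with $\beta\ge0$, this property fails exactly when $1\le\beta\le2$.

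**Keywords:** central limit theorem; conditional identity in distribution; Donsker class; lower bound; predictive distribution; total variation

**MSC:** 60F17; 60G25; 60G57; 62F15

## 1. Introduction

Throughout, $(\Omega,\mathcal A,P)$ is a probability space, $(S,\mathcal B)$ is a standard Borel space, and $\nu$ is a **non-atomic** probability measure on $\mathcal B$. We write $\nu(f)=\int f\,d\nu$, and similarly for other measures. Sets are identified with their indicators. A *class* is a countable, uniformly bounded family $G$ of Borel functions on $S$. We put $\|z\|_G=\sup_{f\in G}|z(f)|$ and reserve $\|z\|=\sup_{A\in\mathcal B}|z(A)|$ for the total variation norm.

Let $X=(X_1,X_2,\dots)$ be an $S$-valued sequence and $\mathcal F_n=\sigma(X_1,\dots,X_n)$. Suppose the predictive distributions $a_n=P(X_{n+1}\in\cdot\mid\mathcal F_n)$ satisfy
$$a_0=\nu,\qquad a_n=(1-\gamma_n)\,a_{n-1}+\gamma_n\,\delta_{X_n},\tag{1}$$
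with constants $\gamma_n\in(0,1)$. In the notation of [1], $\gamma_n=1-q_{n-1}$. Define
$$Q_n=\prod_{k=1}^n(1-\gamma_k),\qquad v_n=\sum_{k>n}\gamma_k^2,\qquad d_n=v_n^{-1/2},$$
with $Q_0=1$ and $Q_\infty=\lim_nQ_n$, and assume
$$\sum_n\gamma_n^2<\infty\qquad\text{and}\qquad\lim_n d_n\sup_{k\ge n}\gamma_k=0.\tag{2}$$

Berti, Pratelli and Rigo ([1] Theorem 1) proved the following. There is a random probability measure $\mu$ such that $a_n(f)=E\{\mu(f)\mid\mathcal F_n\}\to\mu(f)$ a.s. for every bounded Borel $f$. The process $D_n=d_n(a_n-\mu)$ satisfies
$$E\{\varphi(D_n(f))\mid\mathcal F_n\}\xrightarrow{P}\mathcal N\big(0,\mu(f^2)-\mu(f)^2\big)(\varphi)\qquad\text{for all }\varphi\in C_b(\mathbb R).\tag{3}$$
Moreover, its finite-dimensional distributions converge stably to those of
$$B(f)=W(f)-\mu(f)W(1).$$
Here $W$ lives on an extension of $\Omega$ and, given $\mathcal A$, is centered Gaussian with covariance $\mu(fg)$.

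Remark (ii) of [1] asks whether the convergence holds in $l^\infty(G)$. Our aim is to determine how far the theorem can be improved in this direction.

Say that the CLT is *uniform on* $G$ if $\|B\|_G<\infty$ a.s. and
$$E\{1_H\,\psi(D_n)\}\longrightarrow E\{1_H\,\psi(B)\}\tag{4}$$
for every $H\in\mathcal A$ and every bounded Lipschitz $\psi:l^\infty(G)\to\mathbb R$ that is measurable for the coordinate $\sigma$-field. Then, in particular, $\|D_n\|_G\to\|B\|_G$ stably. If $G$ is a countable field generating $\mathcal B$, then $\|D_n\|_G=\|D_n\|$ and (4) is a CLT in total variation norm.

An *estimator* is an $\mathcal F_n$-measurable random probability measure $T_n$. Our negative results are mostly of the form
$$d_n\|T_n-\mu\|_G\xrightarrow{P}\infty\qquad\text{for every sequence }(T_n)\text{ of estimators}.\tag{5}$$
Thus, the failure cannot be repaired by changing the centering.

To state the first test, let $h_k(u)=(1-\gamma_k)u+1-e^{-\gamma_ku}$ for $u\ge0$. Each $h_k$ is increasing and concave, and $h_k(u)\le u$. Hence $U_n=h_1\circ\dots\circ h_n$ decreases to a limit $U$. Define
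$$I=\int_1^\infty U(\lambda)\,\lambda^{-3/2}\,d\lambda.$$
Under (1)–(2), we obtain three results.

- If $I<\infty$, the CLT is uniform on every class. If $I=\infty$, then (5) holds in total variation norm (Theorem 1).
- If $\gamma_n\sim cn^{-b}$ with $b>1/2$ and $c>0$, the smallest possible value of $E\|T_n-\mu\|$ has order $n^{1/2-b}\sum_{k\le n}Q_k/\sqrt k$, and $a_n$ attains this order (Theorem 2).
- If $(\gamma_n)$ is regularly varying with index below $-1/2$, the CLT is uniform on every $\nu$-Donsker class if and only if
$$\sum_n\sqrt{\gamma_nQ_n/n}<\infty.\tag{6}$$
Otherwise, (5) holds for some $\nu$-Donsker class of sets (Theorem 3).

Some comments may help to place these results.

(i) The theorem of [1] also allows $\nu$ to have atoms, and $\delta_x$ to be replaced by certain kernels. These cases are not treated here. Our lower bounds concern a special case of that theorem, so they constrain any general improvement of it.

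(ii) By the Borisov–Durst theorem ([2] Section 7.3), the family of all subsets of a countable space is Donsker for a law $p$ exactly when $\sum_x\sqrt{p\{x\}}<\infty$. Theorem 1 shows that the same condition, imposed on $\mu$, governs $D_n$. It also shows that this condition has probability 0 or 1, and decides which from $(\gamma_n)$.

(iii) The model (1) is studied in [3,4], where $\mu$ is represented through i.i.d. atoms and independent weights. Uniform limit theorems for conditionally identically distributed data are in [5,6]. They concern empirical processes, and the urn theorem of [6] is for classes of disjoint sets. Total variation rates for Gaussian predictive rules are in [7], and CLTs beyond conditional identity in distribution are in [8].

(iv) The closest uniform results known to us are those of Varron [9,10]. He proves Donsker theorems for random discrete measures under entropy conditions. He also proves a total variation Bernstein–von Mises theorem for the Dirichlet process on a countable space, under the Borisov–Durst condition. These results give sufficient conditions. We know of no earlier necessary condition on $(\gamma_n)$ for either kind of uniformity.

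(v) The proof of Theorem 3 uses the Lorentz space $\ell_{2,1}$. This idea comes from the multiplier CLT ([11] Section 2.9), where Ledoux and Talagrand [12] showed that the $L_{2,1}$ condition cannot be weakened. In our setting, the multipliers are dependent and are generated by (1).

## 2. Preliminaries

We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ depending only on $(\gamma_n)$, and $x\asymp y$ if $x\lesssim y\lesssim x$. Conditions (1)–(2) are in force. Note that $\max_n\gamma_n<1$.

By the isomorphism theorem ([13] Theorem 17.41), we may take $S=(0,1]$ and $\nu$ equal to Lebesgue measure. All our statements depend only on the law of $X$, so we may also construct $X$ as follows.

Let $(Y_j)$ be i.i.d. with law $\nu$. Independently, define labels $L_n\in\{1,\dots,n\}$ and weights $w_n(j)$, starting from $w_0\equiv0$. With $\mathcal L_n=\sigma(L_1,\dots,L_n)$, let
$$P(L_n=n\mid\mathcal L_{n-1})=Q_{n-1},\qquad P(L_n=j\mid\mathcal L_{n-1})=w_{n-1}(j)\quad\text{for }j<n,$$
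$$w_n(j)=(1-\gamma_n)w_{n-1}(j)+\gamma_n1_{\{L_n=j\}}.$$
By induction, $\sum_jw_n(j)=1-Q_n$. Put $X_n=Y_{L_n}$. Given $\mathcal L_n$ and $Y_1,\dots,Y_n$, the law of $X_{n+1}$ is $Q_n\nu+\sum_jw_n(j)\delta_{Y_j}$. These measures satisfy the recursion (1), so they are the predictive distributions of $X$.

The event $\{L_j=j\}$ is independent of $\mathcal L_{j-1}$. Outside it, $w_n(j)=0$ for all $n$. On it, $w_j(j)=\gamma_j$. We write $E_j$ for expectation conditional on this event. For $n\ge j$, given $\mathcal L_n$, the sequence $(w_k(j):k\ge n)$ is distributed as the chain
$$Z_n=p,\qquad Z_k=(1-\gamma_k)Z_{k-1}+\gamma_k1_{\{V_k<Z_{k-1}\}},\tag{7}$$
where $p=w_n(j)$ and the $V_k$ are independent and uniform on $(0,1)$. This is the time-dependent Pólya urn of Pemantle [14], to whom the variance recursion below is due. It is a bounded martingale, and its limit $Z$ is nondecreasing in $p$.

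We use Hölder's inequality several times in the form
$$\int\sqrt x\ \ge\ \Big(\int x\Big)^{3/2}\Big(\int x^2\Big)^{-1/2},\tag{8}$$
where $x$ is a nonnegative function on any measure space.

**Lemma 1.** *For the chain (7), with $g_n=\sup_{k>n}\gamma_k$:*

(a) $E(Z-p)^2=p(1-p)\big\{1-\prod_{k>n}(1-\gamma_k^2)\big\}\le pv_n$;

(b) $d_nE|Z-p|\le3E\sqrt Z$;

(c) $E(Z-p)^4\lesssim pv_n\,(pv_n+v_n^2+g_n^2)$.

**Proof.** Part (a) follows from $E\{Z_k(1-Z_k)\}=(1-\gamma_k^2)E\{Z_{k-1}(1-Z_{k-1})\}$.

By (a) and (8), $E\sqrt Z\ge p/\sqrt{p+v_n}$. Also, $E|Z-p|\le\min(2p,\sqrt{pv_n})$. Considering the cases $p\le v_n$ and $p>v_n$ gives (b).

By Rosenthal's inequality for martingales ([15] Theorem 2.12),
$$E(Z-p)^4\lesssim E\Big(\sum_{k>n}\gamma_k^2Z_{k-1}\Big)^2+p\sum_{k>n}\gamma_k^4\le v_n^2(p^2+pv_n)+pv_ng_n^2.\qquad\square$$

Let $w(j)=w_\infty(j)=\lim_nw_n(j)$. By Lemma 1(a),
$$E_jw_n(j)=\gamma_j\quad\text{and}\quad E_jw_n(j)^2\le\gamma_j(\gamma_j+v_j)\qquad\text{for }j\le n\le\infty.\tag{9}$$
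Since $Ew(j)=Q_{j-1}\gamma_j=Q_{j-1}-Q_j$ is summable, dominated convergence gives $\sum_jE|w_n(j)-w(j)|\to0$. Hence, letting $\xi_n(j)=d_n\{w_n(j)-w(j)\}$,
$$\mu=Q_\infty\nu+\sum_jw(j)\delta_{Y_j},\qquad D_n=\sum_j\xi_n(j)(\delta_{Y_j}-\nu).\tag{10}$$
The sequences $w$ and $\xi_n$ are independent of $(Y_j)$. As the $Y_j$ are a.s. distinct,
$$\tfrac12\sum_j|\xi_n(j)|\le\|D_n\|\le\sum_j|\xi_n(j)|\qquad\text{and}\qquad\|a_n-\mu\|\ge Q_n-Q_\infty.\tag{11}$$

The next lemma turns divergence in mean into almost sure divergence.

**Lemma 2.** *For finitely many nondecreasing functions $\varphi_j:[0,1]\to[0,1]$,*
$$\operatorname{Var}\Big(\sum_j\varphi_j(w(j))\Big)\le\sum_jE\{\varphi_j(w(j))^2\}.$$

**Proof.** The martingale $M^j_n=E\{\varphi_j(w(j))\mid\mathcal L_n\}$ is constant for $n<j$. By (7), it is a nondecreasing function of $w_n(j)$ for $n\ge j$. Therefore,
$$M_n^j-M_{n-1}^j=\beta_n^j\big\{1_{\{L_n=j\}}-P(L_n=j\mid\mathcal L_{n-1})\big\},$$
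where $\beta^j_n\ge0$ is $\mathcal L_{n-1}$-measurable. For $i\ne j$, the events $\{L_n=i\}$ and $\{L_n=j\}$ are disjoint, so the $n$-th increments of $M^i$ and $M^j$ have nonpositive covariance. Summing over $n$, the same is true of $\varphi_i(w(i))$ and $\varphi_j(w(j))$. $\square$

We now connect $U$ with $\mu$. For $0\le n\le\infty$, define
$$\Phi_n(\lambda)=Q_n\lambda+\sum_jE\big(1-e^{-\lambda w_n(j)}\big).$$
This is the expected number of distinct values in a sample of Poisson$(\lambda)$ size from $a_n$, or from $\mu$ if $n=\infty$. It turns out that $U$ gives this number up to an error of at most 1.

The lower bound below refines an iteration of Laplace transforms used by Sidorova ([16] Proposition 2.3). The upper bound uses the duality with coalescents [17]. Comparing the number of blocks of a coalescent with a deterministic recursion is in the spirit of [18].

**Lemma 3.** *$U\le\Phi_\infty\le U+1$. Consequently,*
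$$I<\infty\iff Q_\infty=0\ \text{ and }\ \sum_jE\sqrt{w(j)}<\infty.\tag{12}$$

**Proof.** Fix $n\ge1$ and write $q=1-\gamma_n$. Conditioning on $\mathcal L_{n-1}$, and then using the concavity of $\Phi_{n-1}$,
$$\Phi_n(\lambda)=\Phi_{n-1}(q\lambda)+(1-e^{-\gamma_n\lambda})\,\Phi_{n-1}'(q\lambda)\ge\Phi_{n-1}(h_n(\lambda)).$$
Since $\Phi_0(\lambda)=\lambda$, it follows that $\Phi_n\ge U_n$.

For the upper bound, let $\kappa_n(N)$ be the expected number of distinct values among $N\ge1$ conditionally independent draws from $a_n$. By (1), a binomial$(N,\gamma_n)$ number $K$ of these draws copy $X_n$, and the others come from $a_{n-1}$. The point $X_n$ is itself a draw from $a_{n-1}$. Hence
$$\kappa_n(N)=E\kappa_{n-1}(N'),\qquad\text{where }N'=N-K+1_{\{K>0\}}\ge1.$$
Put $u=N-1$. Since $q\ge e^{-\gamma_n/q}$ and $x\mapsto1-e^{-x}$ is concave,
$$EN'-1=qu+q(1-q^u)\le qu+q(1-e^{-\gamma_nu/q})\le h_n(u).$$
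Starting from $\kappa_0(N)=N$, induction and Jensen's inequality give $\kappa_n(N)\le1+U_n(N-1)\le1+U_n(N)$. Averaging over a Poisson sample size, and using Jensen's inequality again, yields $\Phi_n\le1+U_n$. Now let $n\to\infty$.

Finally, (12) follows from $\Phi_\infty(\lambda)\le\lambda$ and $\int_0^\infty(1-e^{-\lambda x})\lambda^{-3/2}d\lambda=2\sqrt{\pi x}$. $\square$

The last two lemmas give conditions for (4) and for (5). Given a finite partition of a class $G$, let $G'$ denote the set of differences $f-g$ with $f$ and $g$ in the same part.

**Lemma 4.** *The CLT is uniform on $G$ provided that, for every $\varepsilon>0$, there are a finite partition of $G$ and an integer $J\ge1$ such that*
$$\limsup_nE\Big\|\sum_{j>J}\xi_n(j)(\delta_{Y_j}-\nu)\Big\|_{G'}\le\varepsilon.$$

**Proof.** Refine the partition according to the integer parts of $J\{f(Y_j)-\nu(f)\}/\varepsilon$ for $j\le J$. The new partition is random and finite. Let $\Pi f$ be the first element, in a fixed enumeration of $G$, of the part containing $f$. Since $E|\xi_n(j)|\le1$ for $j\le n$, (10) implies
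$$\limsup_nE\|D_n-D_n\circ\Pi\|_G\le2\varepsilon.$$

By [1], $D_n\to B$ stably in the Polish product space $\mathbb R^G$. Thus $E\Psi(\cdot,D_n)\to E\Psi(\cdot,B)$ for every bounded measurable $\Psi$ on $\Omega\times\mathbb R^G$ that is continuous in its second argument ([19] Theorem 3.2).

Take first $\Psi(\cdot,z)=\min(M,\|z-z\circ\Pi\|_{G_0})$ with $G_0\subset G$ finite. Letting $M\uparrow\infty$ and $G_0\uparrow G$ gives $E\|B-B\circ\Pi\|_G\le2\varepsilon$. In particular, $\|B\|_G<\infty$ a.s. Next, take $\Psi(\cdot,z)=1_H\,\psi(z\circ\Pi)$. The two sides of (4) then differ asymptotically by at most $4\varepsilon$ times the Lipschitz constant of $\psi$, and $\varepsilon$ is arbitrary. $\square$

**Lemma 5.** *Let $G$ be a class of sets. Suppose that $\sup\sum_i\sqrt{\mu(A_i)}=\infty$ a.s., the supremum being over the finite disjoint families $(A_i)$ such that the union of every subfamily belongs to $G$. Then $\|B\|_G=\infty$ a.s. and (5) holds.*

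**Proof.** For each such family, $\|B\|_G\ge\sum_iW(A_i)^+-|W(1)|$. Given $\mathcal A$, the sum has mean $(2\pi)^{-1/2}\sum_i\sqrt{\mu(A_i)}$ and variance at most 1. Hence $\|B\|_G=\infty$ a.s.

Fix a finite $G_0\subset G$. On $G_0$, let $D_n'$ be a conditionally independent copy of $D_n$ given $\mathcal F_n$. For $f$ in the span of $G_0$, (3) gives
$$Ee^{i(D_n-D_n')(f)}=E\big|E\{e^{iD_n(f)}\mid\mathcal F_n\}\big|^2\longrightarrow Ee^{i\sqrt2B(f)}.$$
So $D_n-D_n'$ converges in distribution to $\sqrt2B$ on $G_0$. Now $d_n(T_n-\mu)=d_n(T_n-a_n)+D_n$, and the first summand is $\mathcal F_n$-measurable. Therefore,
$$P\big(d_n\|T_n-\mu\|_G\le M\big)^2\le E\Big\{P\big(d_n\|T_n-\mu\|_{G_0}\le M\mid\mathcal F_n\big)^2\Big\}\le P\big(\|D_n-D_n'\|_{G_0}\le2M\big).$$
The upper limit of the last term is at most $P(\|B\|_{G_0}\le\sqrt2M)$, which tends to 0 as $G_0\uparrow G$. $\square$

## 3. Main Results

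Recall that $\nu$ is non-atomic and that classes are countable and uniformly bounded. For $m\ge0$, let
$$\Lambda_m=\{j:2^m\le j<2^{m+1}\}\qquad\text{and}\qquad\rho_m=Q_{2^m-1}.$$
The first theorem requires nothing of $(\gamma_n)$ beyond the assumptions of [1].

**Theorem 1.** *Assume (1)–(2).*

(a) *If $I<\infty$, the CLT is uniform on every class and $\sup_nE\|D_n\|<\infty$. Moreover, $\mu$ is a.s. discrete with $\sum_x\sqrt{\mu\{x\}}<\infty$.*

(b) *If $I=\infty$, then $d_n\|T_n-\mu\|\xrightarrow{P}\infty$ for every sequence of estimators. Moreover, a.s., either $\mu$ is not discrete or $\sum_x\sqrt{\mu\{x\}}=\infty$.*

(c) *The following implications hold:*
$$\sum_n\frac{Q_n}{\sqrt n}<\infty\quad\Longrightarrow\quad I<\infty\quad\Longrightarrow\quad\sum_nd_n\gamma_nQ_n<\infty.$$

**Proof.** By (9), $\sum_{j>n}Ew(j)^2\le\sum_{j>n}Q_{j-1}\gamma_j(\gamma_j+v_n)\le2Q_nv_n$. Apply (8) to the product of $P$ and counting measure. For $n<l\le\infty$, this gives
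$$\sum_{n<j\le l}E\sqrt{w(j)}\ \ge\ \frac{d_n(Q_n-Q_l)^{3/2}}{\sqrt{2Q_n}}.\tag{13}$$

(a) By (12), $Q_\infty=0$ and $\sum_jE\sqrt{w(j)}<\infty$, which proves the assertion on $\mu$. Lemma 1(b) gives $E|\xi_n(j)|\le3E\sqrt{w(j)}$ for $j\le n$. By (13) with $l=\infty$,
$$\sum_{j>n}E|\xi_n(j)|=d_nQ_n\le\sqrt2\sum_{j>n}E\sqrt{w(j)}.$$
Hence
$$\sum_{j>J}E|\xi_n(j)|\le3\sum_{j>J}E\sqrt{w(j)}\qquad\text{for all }n\ge J\ge0.$$
With $J=0$, this bounds $E\|D_n\|$. With $J$ large, it verifies the condition of Lemma 4 for any class, using the trivial partition.

(b) By (12), either $Q_\infty>0$ or $\sum_jE\sqrt{w(j)}=\infty$. By Lemma 2, the partial sums of $\sum_j\sqrt{w(j)}$ have variance at most 1. So, in the second case, this series diverges a.s. This proves the assertion on $\mu$.

In both cases, (10) shows that the sum of $\sqrt{\mu(A)}$ over the dyadic intervals $A$ of length $2^{-m}$ tends to infinity a.s. Apply Lemma 5 to the class of finite unions of dyadic intervals.

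(c) By (9) and the Cauchy–Schwarz inequality, for $m\ge1$,
$$\sum_{j\in\Lambda_m}E\sqrt{w(j)}\le\Big(\sum_{j\in\Lambda_m}Q_{j-1}\Big)^{1/2}\Big(\sum_{j\in\Lambda_m}Q_{j-1}\gamma_j\Big)^{1/2}\le2^{m/2}\rho_m\lesssim\sum_{n\in\Lambda_{m-1}}\frac{Q_n}{\sqrt n}.$$
Convergence of $\sum_nQ_n/\sqrt n$ also forces $Q_\infty=0$, so the first implication follows from (12).

Next, suppose $I<\infty$. Let $n_0=0$, and let $n_{i+1}$ be the first $l$ with $Q_l\le Q_{n_i}/2$. By (13), $\sum_id_{n_i}Q_{n_i}\le4\sum_jE\sqrt{w(j)}<\infty$. Since $Q_{n_i}\lesssim Q_{n_{i+1}}$,
$$\sum_{n_i<j\le n_{i+1}}d_j\gamma_jQ_{j-1}\le d_{n_{i+1}}Q_{n_i}\lesssim d_{n_{i+1}}Q_{n_{i+1}}.$$
Summing over $i$ gives the second implication. $\square$

The next two theorems use the condition
$$(\gamma_n)\text{ is regularly varying with index }-b,\quad\text{where }b>1/2.\tag{14}$$
By the standard properties of regular variation ([20] Sections 1.5 and 1.9), (14) implies $v_n\asymp n\gamma_n^2$ and $\sup_{k\ge n}\gamma_k\asymp\gamma_n$. Thus (2) holds and $d_n\gamma_n\asymp n^{-1/2}$. In particular, under (14),
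$$I<\infty\iff\sum_nQ_n/\sqrt n<\infty.$$
Furthermore, under (14), Lemma 1(c) and (9) yield
$$E_j\xi_n(j)^4\lesssim\begin{cases}\gamma_j\,(\gamma_j+v_j+1/n)&\text{if }j\le n,\\[2pt] d_n^4\,\gamma_j\,(\gamma_j+v_j)^3&\text{if }j>n.\end{cases}\tag{15}$$

We first find the optimal rate for the sequences singled out by condition (10) of [1].

**Theorem 2.** *Assume (1) and $n^b\gamma_n\to c$, where $b>1/2$ and $c>0$. Then, the infimum being over all estimators,*
$$\inf_{T_n}E\|T_n-\mu\|\ \asymp\ E\|a_n-\mu\|\ \asymp\ r_n:=n^{1/2-b}\sum_{k=1}^n\frac{Q_k}{\sqrt k}.$$

**Proof.** Since $\|a_n-T_n\|\le E\{\|\mu-T_n\|\mid\mathcal F_n\}$, we have $E\|a_n-\mu\|\le2E\|T_n-\mu\|$. So it suffices to study $a_n$. By (11) and Lemma 1(a),
$$E\|a_n-\mu\|\le\sqrt{v_n}\sum_{j\le n}Q_{j-1}\sqrt{\gamma_j}+Q_n-Q_\infty.\tag{16}$$
For $j\le n$, the variance recursion gives
$$E_j\xi_n(j)^2=d_n^2\Big\{1-\prod_{k>n}(1-\gamma_k^2)\Big\}\gamma_j(1-\gamma_j)\prod_{j<k\le n}(1-\gamma_k^2)\gtrsim\gamma_j.$$
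Apply (8) to $\xi_n(j)^2$, and use (15) and (11), to obtain
$$E\|a_n-\mu\|\gtrsim\sqrt{v_n}\sum_{j\le n}\frac{Q_{j-1}\gamma_j}{\sqrt{\gamma_j+v_j+1/n}}.\tag{17}$$
Note that $\sqrt{v_n}\asymp n^{1/2-b}$ and $Q_{j-1}\asymp Q_j$. There are three cases.

If $b<1$, then $Q_n$ decays faster than any power of $n$, and $r_n\asymp\sqrt{v_n}$. The result follows from (16) and the term $j=1$ of (17).

If $b=1$, then $\gamma_j\asymp v_j\asymp1/j$ and $Q_n\le r_n$. So the right sides of (16) and (17) both have order $r_n$.

If $b>1$, then $Q_\infty>0$ and $r_n\asymp n^{1-b}\asymp Q_n-Q_\infty$. The upper bound follows from (16), since $\gamma_j\lesssim1/j$. The lower bound follows from (11). $\square$

When $I=\infty$, one may still hope for uniformity on the $\nu$-Donsker classes. These are the classes $G$ on which $N^{-1/2}\mathbb S_N$ converges in $l^\infty(G)$ to a tight Gaussian limit, where
$$\mathbb S_N=\sum_{i=1}^N(\delta_{Y_i}-\nu).$$

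**Theorem 3.** *Assume (1) and (14). If (6) holds, the CLT is uniform on every $\nu$-Donsker class. If (6) fails, there is a $\nu$-Donsker class of sets $G$ such that $\|B\|_G=\infty$ a.s. and (5) holds.*

**Proof.** Let $s_m=2^m\gamma_{2^m}$. By (14), $s_{m+1}\asymp s_m$ and
$$\gamma_j\asymp2^{-m}s_m,\qquad v_j\asymp2^{-m}s_m^2\qquad\text{for }j\in\Lambda_m.$$
Up to constants, the part of the series (6) indexed by $\Lambda_m$ lies between $\sqrt{s_m\rho_{m+1}}$ and $\sqrt{s_m\rho_m}$. So (6) is equivalent to
$$\sum_m\sqrt{s_m\rho_m}<\infty.\tag{18}$$
If $m\ge1$ is the $i$-th index with $s_m>1$, then $-\log\rho_m\gtrsim\sum_{l<m}s_l\gtrsim i-1+s_m$. Hence, whether or not (18) holds,
$$\sum_{m:\,s_m>1}s_m^2\sqrt{\rho_m}<\infty.\tag{19}$$
For a real sequence $x$, define
$$\|x\|_{2,1}=\int_0^\infty\sqrt{\#\{j:|x(j)|>t\}}\;dt.$$
This quantity is subadditive over disjoint sets of indices.

*Suppose first that (18) holds.* We show that
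$$\sup_nE\|\xi_n\|_{2,1}<\infty\qquad\text{and}\qquad\lim_J\limsup_nE\sup_{j>J}|\xi_n(j)|=0.\tag{20}$$
Let $\Lambda\subset\Lambda_m$ and $M=\sum_{j\in\Lambda}E\xi_n(j)^4$. The expected number of $j\in\Lambda$ with $\xi_n(j)\ne0$ is at most $2^m\rho_m$. By the inequalities of Jensen and Markov,
$$E\|\xi_n1_\Lambda\|_{2,1}\le\int_0^\infty\sqrt{\min(2^m\rho_m,\,M/t^4)}\,dt=2\,(2^m\rho_mM)^{1/4}.\tag{21}$$
Let $M_m'$ and $M_m''$ be the values of $M$ for $\Lambda_m\cap[1,n]$ and $\Lambda_m\cap(n,\infty)$. By (19), $\rho_m(1+s_m)^3$ is bounded. So (15) gives
$$M_m'\lesssim\rho_m\big\{2^{-m}s_m^2(1+s_m)+s_m/n\big\},\qquad M_m''\lesssim2^{-m}(v_{2^m}/v_n)^2.$$
Inserting these bounds in (21),
$$E\|\xi_n\|_{2,1}\lesssim\sum_m\sqrt{s_m\rho_m}\,(1+s_m)^{1/4}+\sum_{m:\,2^m\le n}(2^m/n)^{1/4}+\sum_{m:\,2^{m+1}>n}\sqrt{v_{2^m}/v_n}.$$
The first sum is finite by (18)–(19), and the second is bounded in $n$. The third is bounded in $n$ because $v_{2^{m+1}}/v_{2^m}\to2^{1-2b}<1$. This proves the first half of (20).

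Next, $\sum_{m:\,2^{m+1}>n}M_m''\lesssim1/n$. Together with (15) and $\sum_jQ_{j-1}\gamma_j\le1$, this gives
$$\sum_{j>J}E\xi_n(j)^4\lesssim\sup_{j>J}\gamma_j+v_J+1/n,$$
which proves the second half of (20).

Now let $G$ be $\nu$-Donsker and $\varepsilon>0$. Donsker classes are totally bounded and asymptotically equicontinuous in mean ([11] Corollary 2.3.12). So there are a finite partition of $G$ and a constant $C_\varepsilon$ such that $E\|\mathbb S_N\|_{G'}\le\varepsilon\sqrt N+C_\varepsilon$ for all $N$. For $x\in\ell_1$,
$$\sum_jx(j)(\delta_{Y_j}-\nu)=\int_0^{\sup|x|}\Big\{\sum_{j:\,x(j)>t}(\delta_{Y_j}-\nu)-\sum_{j:\,x(j)<-t}(\delta_{Y_j}-\nu)\Big\}dt.$$
Since $\xi_n$ is independent of $(Y_j)$, it follows that
$$E\Big\|\sum_{j>J}\xi_n(j)(\delta_{Y_j}-\nu)\Big\|_{G'}\le2\varepsilon\,E\|\xi_n\|_{2,1}+2C_\varepsilon\,E\sup_{j>J}|\xi_n(j)|.$$
By (20) and Lemma 4, the CLT is uniform on $G$.

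*Suppose now that (18) fails.* By (19), the series in (18) still diverges when restricted to
$$\mathcal M=\{m:s_m\le1\text{ and }\rho_m\ge2^{-m/2}\}.$$
For $m\in\mathcal M$ and $j\in\Lambda_m$, we have $v_j\lesssim\gamma_j$ and $Q_{j-1}\gtrsim\rho_m$. By (9) and the Paley–Zygmund inequality, the variable
$$K_m=\#\{j\in\Lambda_m:w(j)>\gamma_j/2\}$$
satisfies $EK_m\gtrsim2^m\rho_m\ge2^{m/2}$. Lemma 2 gives $\operatorname{Var}K_m\le EK_m$. By Chebyshev's inequality and the Borel–Cantelli lemma, a.s. $K_m\ge EK_m/2$ for all large $m\in\mathcal M$.

Choose a constant $\theta>0$ such that $t_m=\theta\sqrt{\gamma_{2^m}}\le\sqrt{\gamma_j/2}$ for all $m$ and $j\in\Lambda_m$. Since $t_{m+1}/t_m\to2^{-b/2}$, the intervals $(t_{m+1},t_m)$ are eventually disjoint, with length of order $t_m$. As $\sum_{m\in\mathcal M}t_m\sqrt{K_m}=\infty$ a.s., we obtain $\|\sqrt w\|_{2,1}=\infty$ a.s.

Let $u_r$ be the $4^r$-th largest of the numbers $w(j)$. Then $\|\sqrt w\|_{2,1}\le\sum_{r\ge0}2^{r+1}\sqrt{u_r}$, so this series diverges a.s. Choose integers $1=r_1<r_2<\cdots$ such that
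$$P\Big(\sum_{r_i\le r<r_{i+1}}2^r\sqrt{u_r}<i\Big)\le2^{-i},$$
and put $k_r=\lceil2^{r-1}/i\rceil$ for $r_i\le r<r_{i+1}$. These non-random integers satisfy
$$1\le k_r\le2^{r-1}\qquad\text{and}\qquad k_r=o(2^r),\tag{22}$$
and $\sum_rk_r\sqrt{u_r}=\infty$ a.s.

For $r\ge1$, divide $R_r=(2^{-r},2^{1-r}]$ into $2^{10r}$ intervals of length $2^{-11r}$, called *cells of level $r$*. Define
$$G=\{\text{finite unions of cells that use at most }k_r\text{ cells of level }r,\text{ for every }r\}.\tag{23}$$
By the Claim below, $G$ is $\nu$-Donsker.

Given $w$, the points $Y_j$ carrying the $4^r$ largest weights are i.i.d. uniform. The probability that fewer than $2^{r-1}$ of them fall in $R_r$ is at most $4\cdot2^{-r}$. The probability that two of them share a cell of level $r$ is at most $2^{-8r}$. Hence, a.s., for all large $r$ there are $k_r$ cells of level $r$ each having $\mu$-measure at least $u_r$. Since $\sum_rk_r\sqrt{u_r}=\infty$ a.s., Lemma 5 applies. Only the following is left to prove.

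**Claim:** *Under (22), the class (23) is $\nu$-Donsker.*

**Proof of the Claim:** Let $e_r=E\max\{|\mathbb S_N(A)|:A\in G,\ A\subset R_r\}$. For fixed $r_0$, the members of $G$ have finitely many traces on $\bigcup_{r\le r_0}R_r$. By the partition criterion for asymptotic tightness ([11] Theorems 1.5.4 and 1.5.6), it suffices to show that
$$\lim_{r_0}\limsup_N\,N^{-1/2}\sum_{r>r_0}e_r=0.\tag{24}$$
Below, $C$ ranges over the cells of level $r$, and we use $e_r\le k_rE\max_C|\mathbb S_N(C)|$. Fix $M\ge1$ and split the levels into three ranges.

First, let $2^r<N^{1/4}$. Since $E\mathbb S_N(C)^4\le N\nu(C)+3N^2\nu(C)^2$,
$$e_r\le2^r\big(N2^{-r}+3N^22^{-12r}\big)^{1/4}\le2^{3r/4}N^{1/4}+2\cdot4^{-r}\sqrt N.$$
These levels contribute at most $O(N^{7/16})+4^{-r_0}\sqrt N$ to the sum.

Second, let $N^{1/4}\le2^r\le M\sqrt N$. The largest number of sample points in a cell is at most one plus the number of pairs sharing a cell. So its mean is at most $1+N^22^{-12r}\le2$. Also, $N\nu(C)\le1$. Thus $e_r\le3k_r$, and these levels contribute $o(\sqrt N)$ by (22).

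Third, let $2^r>M\sqrt N$. Since $e_r\le2N\nu(R_r)$, these levels contribute at most $4\sqrt N/M$.

As $M$ is arbitrary, (24) follows. $\square$

Three examples illustrate the theorems.

**Example 1.** Let $\gamma_n=c/(n+c)$ with $c>0$. The value $c=1$ gives a Dirichlet sequence. For every $c$, the CLT of [1] holds with $d_n\asymp\sqrt n$. Since $Q_n\asymp n^{-c}$, it holds in total variation norm if and only if $c>1/2$. By Theorem 2, for $n\ge2$,
$$\inf_{T_n}E\|T_n-\mu\|\asymp\begin{cases}n^{-1/2}&\text{if }c>1/2,\\ n^{-1/2}\log n&\text{if }c=1/2,\\ n^{-c}&\text{if }c<1/2.\end{cases}$$
Similarly, Example 3 of [1] has $\gamma_n\sim n^{-2}$ and yields the rate $n^{-3/2}$ for each fixed $f$. Under (1), the optimal total variation rate for that choice of $(\gamma_n)$ is only $n^{-1}$.

**Example 2.** Let $\gamma_n=c/(n\log^\beta n)$ for large $n$, where $c>0$ and $\beta\ge0$. If $\beta<1$, then $Q_n$ decays faster than every power of $\log n$. If $\beta=1$, then $Q_n\asymp(\log n)^{-c}$. If $\beta>1$, then $Q_\infty>0$. By Theorem 3, the CLT fails to be uniform on some $\nu$-Donsker class exactly when
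$$1<\beta\le2,\qquad\text{or}\qquad\beta=1\text{ and }c\le1.$$
So uniformity on Donsker classes is not monotone in the weights. It holds for $\gamma_n=1/n$ and for $\gamma_n=1/(n\log^3n)$, but fails for $\gamma_n=1/(n\log^2n)$.

**Example 3.** In the counterexamples so far, $B$ is unbounded. We now construct a decreasing sequence satisfying (2) and (6), and a class $G$ that is Donsker for $\nu$ and a.s. for $\mu$, such that $\|D_n\|_G$ is not bounded in probability. In particular, (14) cannot be dropped from Theorem 3.

Let $n_i=4^{m_i}$, with $n_{i+1}>n_i^2$. Put $\gamma_1=1/2$ and $\gamma_k=\gamma_{k-1}(1-1/k)^{b_k}$, where $b_k=1/2$ if $n_i<k\le n_i^2$ for some $i$, and $b_k=6$ otherwise. Then $\gamma_k=\eta_i/\sqrt k$ on $[n_i,n_i^2]$ for a constant $\eta_i$. Also, $\gamma_{n_i^2}=C_in_i^{-13/2}$, where $C_i$ depends only on $n_1,\dots,n_{i-1}$. Hence, if the integers $m_i$ grow fast enough,
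$$\gamma_k\le k^{-3}\ \text{ for all }k,\qquad v_{n_i}\lesssim\eta_i^2m_i,\qquad\sum_{k>n_i}\gamma_k\lesssim\eta_in_i.$$
Thus $Q_\infty>0$ and (6) holds. Since $\gamma_{2k}\ge\gamma_k/64$, we have $v_n\gtrsim n\gamma_n^2$, so (2) holds as well.

Let $G$ be the class (23) with $k_r=\lceil2^{r-1}r^{-1/4}\rceil$. It is $\nu$-Donsker by the Claim. As $E\sum_j\sqrt{w(j)}\le\sum_j\sqrt{\gamma_j}<\infty$, the Borisov–Durst theorem shows that $G$ is a.s. Donsker for the normalized discrete part of $\mu$. Splitting an i.i.d. sample from $\mu$ according to the two components in (10) writes its empirical process as two empirical processes with binomial sample sizes, plus a one-dimensional term. Hence $G$ is a.s. $\mu$-Donsker.

Fix $i$, and write $n=n_i$ and $m=m_i$. For $m\le r<2m$ and $4^r<j\le2\cdot4^r$, the events $\{L_j=j,\ Y_j\in R_r\}$ are independent, each with probability at least $Q_\infty2^{-r}$. So, with probability $1-O(2^{-m})$, the following holds for every such $r$: at least $k_r$ of these events occur, and no two of $Y_1,\dots,Y_{2\cdot4^r}$ share a cell of level $r$.

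In that case, select $k_r$ of the corresponding points at each of these levels, and let $A\in G$ be the union of their cells. Then $A$ contains none of $Y_1,\dots,Y_n$, and $\nu(A)\le2n^{-5}$. Each selected point of level $r$ has weight $w(j)\ge Q_\infty\gamma_j\ge Q_\infty\eta_i2^{-r-1}$. Therefore, for large $i$,
$$\mu(A)-a_n(A)\ \ge\ \frac{Q_\infty\eta_i}{4}\sum_{r=m}^{2m-1}r^{-1/4}-2n^{-5}\sum_{k>n}\gamma_k\ \gtrsim\ \eta_i\,m^{3/4}.$$
It follows that $\|D_{n_i}\|_G\gtrsim m_i^{1/4}$ with probability tending to 1.
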